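# Recovering the latent frequencies from small unlabelled samples in two-parameter Poisson–Dirichlet hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a two-parameter Poisson–Dirichlet diffusion observed $N$ times per unit of time through unlabelled partitions of a fixed size $n\ge2$. The likelihood of each observation involves only $n-1$ functionals of the infinite-dimensional state. We show that the filter nevertheless recovers the whole state as $N\to\infty$, even from pairs, and we determine how fast. For $\alpha>0$, the error for any fixed ranked frequency is
$$\exp\Big\{-(c_N+o(1))\sqrt{(n-1)\,\alpha^{-1}\log N\,\log\log N}\Big\},$$
where $c_N$ is explicit and oscillates between $1/2$ and $3/(4\sqrt2)$. For $\alpha=0$, the exponent has order $(\log N)^{2/3}$. No estimator does better. The upper bound iterates quadratic covariation to a depth that diverges with $N$. The lower bound rests on a coupling in the coordinates given by the probabilities of all-singleton partitions. We also show that both parameters are consistently estimable from pairs on a bounded time interval.

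## 1 Introduction

We study what can be learned about a time-evolving vector of frequencies from partitions that are small but frequent. The model is that of Dalla Pria, Ruggiero and Spanò (2025). The signal $X(t)$ is a two-parameter Poisson–Dirichlet (PD) diffusion (Petrov, 2009), and each observation records the block sizes of a sample from $X(t)$. Those authors compute the filter exactly and use it to estimate the heterozygosity and the largest coordinates of $X(t)$. We ask whether this filter finds the coordinates when the sample size is fixed and only the sampling frequency grows, and at what rate.

There is reason to doubt that it does. A partition of size two is a single bit, which says whether two individuals share a type. If the signal were frozen, infinitely many such bits would identify $\sum_l X_l^2$ and nothing else. When the signal moves, however, the quadratic variation of $\sum_l X_l^2$ reveals $\sum_l X_l^3$. The covariations of these two reveal the next two power sums, and so on.

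Prior work has shown that quadratic variation can carry information on a hidden state (Joannides and Le Gland, 1997; Crisan et al., 2009) and can identify it (Clark and Crisan, 2026). See van Handel (2009) for the related question of when a filter becomes exact as the noise vanishes. Rates are known for the first steps of the iteration, namely volatility under noise (Gloter and Jacod, 2001) and volatility of volatility (Hoffmann, 2002; Vetter, 2015; Li et al., 2022; Liu, 2026).

Those rates concern a fixed number of steps and are polynomial. Here no fixed number of steps determines even the largest frequency. The depth must diverge, and the answer depends on how the conditioning of the problem deteriorates along the way. We control this deterioration precisely enough for the upper and lower bounds to match when $\alpha>0$, including the constant in the exponent. To our knowledge, even consistency was not known for this model.

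**Paper outline.** Section 2 introduces two coordinate systems for the state. Section 3 presents the main results. Section 4 treats sampling design and parameter estimation. Proofs are in the Supplement.

**Summary of notation.**

- **Model:** $\nabla$ is the set of decreasing nonnegative sequences summing to one. The parameters satisfy $0\le\alpha<1$ and $\theta>-\alpha$. $P(\pi|x)$ is the probability that a sample from $x$ induces the partition $\pi$.
- **Coordinates:** $\varphi_a(x)=\sum_l x_l^a$ and $e_a(x)=\sum_{l_1<\dots<l_a}x_{l_1}\cdots x_{l_a}$, with $\varphi_1=e_0=e_1=1$.
- **Polynomials:** $\Phi[F](x)=\sum_lF(x_l)$ for a polynomial $F(u)$ with $F(0)=0$. The *mass* of a polynomial or of a linear combination is the sum of the absolute values of its coefficients.
- **Limits:** "w.h.p." means with probability tending to one as $N\to\infty$.

## 2 Symmetric coordinates of the latent state

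### 2.1 Covariation algebra

Let $A$ be the generator of $X$ on the algebra $\mathcal C$ generated by the power sums. Write $\Gamma(f,g)$ for the instantaneous covariation of $f(X)$ and $g(X)$ (see Section A).

**Proposition 1 (Covariations).** *For $1\le a\le b$,*
$$\Gamma(\varphi_a,\varphi_b)=ab\,(\varphi_{a+b-1}-\varphi_a\varphi_b),\tag{1}$$
$$\Gamma(e_a,e_b)=\sum_{s=0}^{a-1}(a+b-1-2s)\,e_se_{a+b-1-s}-ab\,e_ae_b.\tag{2}$$

Identity (1) is in Petrov (2009). Set
$$k_j=2^j(n-1)+1,\qquad j\ge0,$$
and say that an index $a\ge2$ has *level* $j$ if $j$ is the least integer with $a\le k_j$. The likelihood of a partition of size $n$ is a polynomial in the coordinates of level $0$. In either system, the covariations of the coordinates up to level $j$ involve exactly those up to level $j+1$.

### 2.2 From power sums to frequencies

A sample of size $k$ consists of singletons with probability $k!\,e_k(x)$. For almost every state, $-\log e_k(x)\sim\ell(k)$ (Lemma 1), where
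$$\ell(k)=\frac{k\log k}{\alpha}\quad(\alpha>0),\qquad \ell(k)=\frac{k^2}{2\theta}\quad(\alpha=0).$$
The next result shows that $e_k$ controls how well $k$ power sums locate the large frequencies.

**Proposition 2 (Stability).** *Let $x,y\in\nabla$, with $x$ strictly decreasing, and suppose $|\varphi_a(x)-\varphi_a(y)|\le\delta$ for $a\le s$. For $r\ge1$, put*
$$g=\tfrac14\min_{l\le r}(x_l-x_{l+1}),\qquad T_r=\sum_{l>r}\frac{x_l}{x_{r+1}},\qquad \eta=\{e_s(x)+s\delta\}\Big(\frac2{x_{r+1}}\Big)^sg^{-r-2T_r}.$$
*If $\eta<g$, then $|x_l-y_l|\le\eta$ for all $l\le r$.*

## 3 High-frequency behaviour of the filter

### 3.1 Model structure and error exponent

Let $X$ be the stationary PD diffusion and fix $n\ge2$. Given $X$, the partitions $\Pi^0,\dots,\Pi^N$ of $n$ are independent, with $\Pi^l\sim P(\cdot|X(l/N))$. The filter $\nu_N$ is the law of $X(1)$ given $\Pi^{0:N}$. Define
$$\mathcal E_N=\min_{j\ge0}\Big\{\ell(k_j)+\frac{\log N}{2^{j+3}}\Big\}.\tag{3}$$

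Informally, the levels up to $j$ determine a large frequency to within $e^{-\ell(k_j)}$. Level $j+1$ supplies a correction of that size, and the data reveal this correction with relative error $N^{-2^{-j-3}}$. The level with the largest resulting error dominates.

### 3.2 Posterior contraction: attainability and optimality

Throughout, the rank $i\ge1$ and $\varepsilon>0$ are fixed.

**Attainability.** We estimate each level from increments of the estimates at the previous one, correcting for noise with the first-order autocovariance as in Zhou (1996). Moment matching through Proposition 2 then attains at least half the exponent (3).

To attain all of it, high levels must be estimated with small relative error. We achieve this with polynomials that nearly vanish at pilot estimates of the large frequencies. Treating large and small frequencies separately is familiar from static problems (Han et al., 2018). Here the separation must also survive repeated covariation.

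**Proposition 3 (Upper bound).** *There are estimators $\hat X_i$, based on $\Pi^{0:N}$, such that w.h.p.*
$$|\hat X_i-X_i(1)|\le\begin{cases}e^{-(1-\varepsilon)\mathcal E_N},&\alpha>0,\\ e^{-(1/2-\varepsilon)\mathcal E_N},&\alpha=0.\end{cases}$$

**Optimality.** We build several near-copies of the signal that could have produced the same data. One coordinate $e_a$ is pushed apart, and each lower level is held together by a feedback acting on its own time scale. Paying for a feedback by a change of measure is the idea of asymptotic coupling (Hairer, 2002). Hidden mean-reverting shifts also underlie the lower bounds of Liu (2026).

**Proposition 4 (Lower bound).** *Every sequence of possibly randomized estimators $\hat X_i$ based on $\Pi^{0:N}$ satisfies, w.h.p.,*
$$|\hat X_i-X_i(1)|>e^{-(1+\varepsilon)\mathcal E_N}.$$

The two bounds combine into our main result.

**Theorem 1 (Contraction of the filter).** *Let $X^*$ be a draw from $\nu_N$, conditionally independent of $X$ given the data.*

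1. ***Consistency.*** *$\sum_l|X^*_l-X_l(1)|\to0$ in probability.*
2. ***Exact rate for $\alpha>0$.*** *The ratio $-\log|X_i^*-X_i(1)|/\mathcal E_N$ tends to $1$ in probability, and*
$$\mathcal E_N\sim\frac{\cosh(\omega_N\log2)}2\sqrt{\frac{(n-1)\log N\,\log\log N}{\alpha}},\tag{4}$$
*where $\omega_N$ is the distance from $\frac12\log_2\frac{\alpha\log N}{4(n-1)\log\log N}$ to the nearest integer.*
3. ***Order of the exponent for $\alpha=0$.*** *The same ratio lies in $[\frac12-\varepsilon,1+\varepsilon]$ w.h.p., and $\mathcal E_N\asymp(\log N)^{2/3}$.*

## 4 Statistical consequences

### 4.1 Sample size and sampling frequency

Heterozygosity is estimable at rate $N^{-1/4}$ up to logarithms, by (C.3) below. The error for the largest frequency decays more slowly than every power of $N$, although faster than every power of $\log N$.

The exponent (3) also compares designs. Doubling $n-1$ has the same effect as squaring $N$ and shifting $j$ by one. Hence, for $\alpha>0$, triples at frequency $N$ achieve the same error exponent as pairs at frequency $N^2$.

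### 4.2 Parameter estimation

For fixed $\alpha>0$, the laws $\mathrm{PD}_{\alpha,\theta}$ are mutually absolutely continuous (Pitman and Yor, 1997). A single partition of growing size therefore cannot estimate $\theta$ consistently. Frequent small partitions can.

**Proposition 5 (Estimation on a bounded interval).** *For every $n\ge2$, there are estimators based on $\Pi^{0:N}$ that converge in probability to $(\alpha,\theta)$, at every admissible parameter value.*

For related finite-time identification of mutation rates from continuously observed labelled paths, see Jenkins (2024).

## 5 Concluding remarks

The motion of the signal makes its whole state observable from unlabelled pairs. The rate of recovery distinguishes the power-law regime from the Ewens regime.

Two questions remain open. For $\alpha=0$, our bounds on the exponent differ by a factor of two. Also, the lower bound concerns filtering only, and we have not determined whether smoothing improves on (3).

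# Supplementary Material

## A Background on the diffusion

We use the following facts from Petrov (2009), on the time scale of Griffiths et al. (2024). For $f\in\mathcal C$, the process $M^f_t=f(X(t))-\int_0^tAf(X(s))\,ds$ is a continuous martingale. Its covariations are $d\langle M^f,M^g\rangle=\Gamma(f,g)(X)\,dt$, where
$$\Gamma(f,g)=\sum_lx_l\,\partial_lf\,\partial_lg-\Big(\sum_lx_l\partial_lf\Big)\Big(\sum_lx_l\partial_lg\Big).\tag{A.1}$$
For $F$ divisible by $u^2$ and for $a\ge1$,
$$2A\Phi[F]=\Phi[u(1-u)F''-(\theta u+\alpha)F'],\tag{A.2}$$
$$2Ae_a=(\theta+(a-1)\alpha)e_{a-1}-a(a+\theta-1)e_a.\tag{A.3}$$
Formula (A.3) is the all-singleton case of Lemma 3.1 in Griffiths et al. (2024). Paths started in $\nabla$ stay there (Ethier, 2014).

Call $x\in\nabla$ *regular* if it satisfies the following conditions:

- $x$ is strictly decreasing, and $1-x_{l+1}/x_l\ge l^{-3}$ for all large $l$;
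- $l^{1/\alpha}x_l$ has a finite positive limit if $\alpha>0$, and $\log x_l\sim-l/\theta$ if $\alpha=0$.

**Lemma 1 (Typical states).** *$\mathrm{PD}_{\alpha,\theta}$-almost every $x$ is regular. For regular $x$, as $a\to\infty$,*
$$T_a=O(a),\qquad-\log e_a\sim\ell(a),\qquad \log G_a=o(a\log a),\quad\text{where } G_a=\prod_{l\ne a}\frac{x_a+x_l}{|x_a-x_l|}.$$

*Proof.* Let $S_l$ be the arrival times of a unit Poisson process. For $\alpha>0$, $\mathrm{PD}_{\alpha,\theta}$ is absolutely continuous with respect to the law of the normalized sequence $(S_l^{-1/\alpha})$ (Pitman and Yor, 1997). For $\alpha=0$, it is the law of the normalized sequence $(z_l)$ defined by $\theta\int_{z_l}^\infty e^{-u}u^{-1}du=S_l$ (Kingman, 1975). Almost surely $S_l\sim l$, and $S_{l+1}-S_l\ge l^{-3/2}$ eventually by Borel–Cantelli. This gives regularity, and $T_a=O(a)$ follows from the decay of $x_l$.

The estimate for $e_a$ follows from
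$$x_1\cdots x_a\le e_a\le x_a^a\prod_l(1+x_l/x_a)\le2^ae^{T_a}x_1\cdots x_a.$$

For $G_a$, fix $\varepsilon>0$. Each factor with $|l-a|\le\varepsilon a$ is $O(a^3)$. For the other factors, $\min(x_l/x_a,x_a/x_l)$ is bounded away from one, so their logarithms sum to $O_\varepsilon(a+T_a)$. Thus $\log G_a\le7\varepsilon a\log a$ eventually. ∎

## B Details and proofs on symmetric coordinates

### B.1 Covariations and stability

*Proof of Proposition 1.* Identity (1) is immediate from (A.1). Let $E(z)=\prod_l(1+x_lz)=\sum_ae_az^a$, so that $\partial_lE=zE/(1+x_lz)$. Partial fractions give
$$\sum_lx_l\,\partial_lE(z)\,\partial_lE(v)=zv\,\frac{zE'(z)E(v)-vE'(v)E(z)}{z-v}.$$
Extract the coefficient of $z^av^b$ and use $\sum_lx_l\partial_le_a=ae_a$. ∎

By Newton's inequalities, $(e_a)$ is log-concave. In particular it is nonincreasing, and $e_a\le e_s^{a/s}$ for $a\ge s$. The positive coordinates of $x$ are the zeros of
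$$\Psi_x(u)=\prod_l(1-x_l/u)=\sum_a(-1)^ae_a(x)u^{-a}.$$

*Proof of Proposition 2.* The identities $ae_a=\sum_{b=1}^a(-1)^{b-1}\varphi_be_{a-b}$ give $|e_a(x)-e_a(y)|\le a\delta$ for $a\le s$, by induction. Put $\zeta=e_s(x)+s\delta$. For $a>s$, both $e_a(x)$ and $e_a(y)$ lie in $[0,\zeta^{a/s}]$. Also $\zeta^{1/s}\le x_{r+1}/2$, because $\eta<1$. Hence, for complex $|u|\ge x_{r+1}$,
$$|\Psi_x(u)-\Psi_y(u)|\le(s+1)\zeta x_{r+1}^{-s}\le\eta g^{r+2T_r}.$$

Consider the circle $|u|=x_{r+1}+2g$ and the circles $|u-x_l|=\eta$, $l\le r$. On each of them, the first $r$ factors of $\Psi_x$ have a product of modulus greater than $\eta g^r$. For $l>r$ we have $x_l/|u|\le1-g$, and $1-t\ge g^{2t}$ on $[0,1-g]$ by concavity of the logarithm. So $|\Psi_x|>\eta g^{r+2T_r}$ on all these circles.

By Rouché's theorem in the variable $1/u$, the function $\Psi_y$ has exactly $r$ zeros outside the first circle, one inside each of the others. ∎

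### B.2 Conditioning of the all-singleton coordinates

Fix a regular $\bar x$. Put $\bar e_a=e_a(\bar x)$ and $Y_a=e_a/\bar e_a$, and define
$$\beta^{(j)}=(AY_a)_{2\le a\le k_j},\qquad\Sigma^{(j)}=(\Gamma(Y_a,Y_b))_{2\le a,b\le k_j},\qquad|x-x'|_j=\max_{a\le k_{j+1}}|Y_a(x)-Y_a(x')|.$$

**Lemma 2 (Conditioning).** *There is a nondecreasing sequence $\kappa_j\ge k_{j+1}$, with $\log\kappa_j=o(k_j\log k_j)$, such that on $\mathcal Q_j=\{x:|x-\bar x|_j\le1/\kappa_j\}$:*

1. *$|AY_a|\le\kappa_j$ and $\Gamma(Y_a,Y_a)\le\kappa_j^2$ for $a\le k_{j+1}$;*
2. *the lower triangular Cholesky factor $\sigma^{(j)}$ of $\Sigma^{(j)}$ has an inverse of norm at most $\kappa_j$;*
3. *$\beta^{(j)}$ and $\sigma^{(j)}$ are $\kappa_j$-Lipschitz for $|\cdot|_j$.*

*Proof.* Write $k=k_j$. For $s<a\le b$, log-concavity and the bound $ae_a\ge x_ae_{a-1}$ give
$$\frac{\bar e_s\bar e_{a+b-1-s}}{\bar e_a\bar e_b}\le\frac{\bar e_{a-1}}{\bar e_a}\le\frac a{\bar x_a}=e^{O(a)}.$$
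By (2) and (A.3), the entries of $\Sigma^{(j)}$ and $\beta^{(j)}$ are therefore polynomials in $(Y_a)_{a\le k_{j+1}}$ of degree at most two and mass $e^{O(k)}$. Part 1 follows in the same way, using $\Gamma(e_a,e_a)\le ae_{a-1}e_a$.

We next bound $\Sigma^{(j)}$ from below at $x=\bar x$. Take $v=(v_2,\dots,v_k)$, and set
$$V(z)=\sum_{a=2}^k\operatorname{sign}(v_a)e_az^a,\qquad H(z)=\prod_{l\le k}(1+x_lz).$$
Let $U$ be the Taylor polynomial of degree $k$ of $VH/E$ at zero. Since $U(0)=0$, interpolation gives numbers $\zeta_l$ with
$$U(z)=\sum_{l\le k}\zeta_l\,\frac{zH(z)}{1+x_lz}.$$
Then $\sum_l\zeta_l\partial_lE\equiv V$ modulo $z^{k+1}$. In other words, $\sum_l\zeta_l=0$ and $\sum_l\zeta_l\partial_lY_a=\operatorname{sign}(v_a)$.

Coefficientwise domination yields
$$|U(-1/x_l)|\le E(1/x_l)\prod_{l'>k}(1-x_{l'}/x_l)^{-1}.$$
Evaluating the interpolation formula at $-1/x_l$ thus gives $|\zeta_l|\le2x_lG_l$.

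By (A.1), $v^\top\Sigma^{(j)}v$ is the variance of $g_l=\sum_av_a\partial_lY_a$ under the weights $x_l$. Writing $\bar g$ for its mean, Cauchy–Schwarz gives
$$\|v\|_1=\sum_{l\le k}\zeta_l(g_l-\bar g)\le2\max_{l\le k}G_l\,\big(v^\top\Sigma^{(j)}v\big)^{1/2}.$$
By Lemma 1, the least eigenvalue at $\bar x$ is at least $e^{-o(k\log k)}$. By the first paragraph, half of this bound persists on a neighbourhood of radius $e^{-o(k\log k)}$.

Finally, if $\Sigma=\sigma\sigma^\top$, then $\sigma^{-1}d\sigma$ is the lower triangular part of $\sigma^{-1}d\Sigma\,\sigma^{-\top}$ with its diagonal halved. So the Cholesky map is $\lambda^{3/2}$-Lipschitz, in Frobenius norm, on the convex set of symmetric matrices with spectrum in $[1/\lambda,\lambda]$. Parts 2 and 3 follow. ∎

## C Details and proofs on posterior contraction

Let $J$ attain the minimum in (3), and write
$$k=k_J,\qquad L=\ell(k),\qquad B=2^{-J-3}\log N,\qquad\mathcal E=\mathcal E_N=L+B.$$
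Since $\mathcal E=o(\log N)$, we have $J\to\infty$. Comparison with $J\pm1$ gives
$$L-\ell(k_{J-1})\le B\le2\{\ell(k_{J+1})-L\}.$$
The ratio $\ell(k_{j+1})/\ell(k_j)$ tends to $2$ or $4$. Hence, for large $N$,
$$B\ge\mathcal E/4,\qquad\ell(k_{J+2})\ge5\mathcal E/4,\qquad L\asymp B\asymp\mathcal E,\qquad k\log k=O(\mathcal E).\tag{C.1}$$
In particular $k\,\ell(k)\asymp\log N$, so $\mathcal E$ exceeds a positive power of $\log N$.

Let $(\mathcal F_t)$ be the filtration of the signal and the data. Multiples of $1/N$ are called *grid times*.

### C.1 Iterated covariations, uniformly in the depth

**Lemma 3.** *Let $t_0<t_1\le1$ be grid times, let $\mathcal U$ be a closed set of states, and let $\mathcal G$ be the event that $X$ stays in $\mathcal U$ on $[t_0,t_1]$. Let $1\in\mathcal B_0\subset\dots\subset\mathcal B_{J'}\subset\mathcal C$. Let $\Lambda\ge2^{J'+1}$ exceed a universal constant and satisfy $\Lambda^{13}N^{-2^{-J'-1}}\le t_1-t_0$. Assume that:*

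- *(a) $|f|$, $|Af|$ and $\Gamma(f,f)^{1/2}$ are at most $\Lambda$ on $\mathcal U$, for all $f\in\mathcal B_{J'}$;*
- *(b) each $f\in\mathcal B_0$ equals $\sum_{|\pi|=n}c(\pi)P(\pi|\cdot)$ with $|c|\le\Lambda$;*
- *(c) each $f\in\mathcal B_{j+1}$ is a linear combination, of mass at most $\Lambda$, of functions $gg'$ and $\Gamma(g,g')$ with $g,g'\in\mathcal B_j$.*

*Then each $f\in\mathcal B_j$ has an estimator $\hat f$, based on the data in $(t_0,t_1]$, such that for every value of $X(t_0)$,*
$$\|\{\hat f-f(X(t_1))\}1_{\mathcal G}\|_2\le\Lambda^{10}N^{-2^{-j-2}}.$$

*Proof.* Stop all martingales $M^f$ on exit from $\mathcal U$. Below, $C$ denotes a universal constant. We use Burkholder's inequalities in $L^p$, $p\ge2$, with constant $Cp$.

Put $p_j=2^{J'+1-j}\le\Lambda$. We construct grid lengths $h_j\le4\Lambda^{12}N^{-2^{-j-1}}$ with the following property. For $f\in\mathcal B_j$ and each grid time $t\in[t_0,t_1-h_j]$, there is a statistic $S_t$ of the data in $(t,t+h_j]$ such that
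$$S_t=f(X(t))+\epsilon_t+b_t\ \text{ on }\mathcal G,\qquad\|\epsilon_t\|_{p_j}\le\Lambda^3\sqrt{h_j},\qquad\|b_t\|_{p_j}\le\Lambda^3h_j.\tag{C.2}$$
Here $\epsilon_t$ is $\mathcal F_{t+h_j}$-measurable and centred given $\mathcal F_t$. The lemma then follows with $\hat f=S_{t_1-h_j}$.

*Level zero.* Take $h_0=\lceil\sqrt N\rceil/N$, and let $S_t$ be the average of $c(\Pi^l)$ over the window. The sampling errors and the increments of $M^f$ form $\epsilon_t$, whose norm is at most $C\Lambda^2\sqrt{h_0}$. The drift contributes at most $\Lambda h_0$.

*Induction step.* Write $h=h_j$ and $p=p_j$. Set $m=\lceil\Lambda^6h^{-1/2}\rceil$ and $h_{j+1}=(m+2)h$. Then $\Lambda^6\sqrt h\le h_{j+1}\le2\Lambda^6\sqrt h$, which propagates the bound on $h_j$.

By polarization, it suffices to treat $g^2$ and $\Gamma(g,g)$, where $g$ is a half-sum or half-difference of elements of $\mathcal B_j$. Such a $g$ satisfies (a) and (C.2). Index its statistics at times $t+lh$ by $l$, and put
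$$\Delta_l=M^g_{t+(l+1)h}-M^g_{t+lh},\qquad v_l=\Delta_l-\epsilon_l,\qquad D_l=S_{l+1}-S_l.$$
Consider the statistic
$$\hat\Gamma=\frac1{mh}\sum_{l=0}^{m-1}(D_l^2+2D_lD_{l+1}).$$
On $\mathcal G$, $D_l$ equals $v_l+\epsilon_{l+1}$ up to a term of $L^p$ norm at most $3\Lambda^3h$. Dropping these terms changes $\hat\Gamma$ by at most $C\Lambda^6\sqrt h$ in $L^{p/2}$. The $l$th summand then becomes exactly
$$\Delta_{l+1}^2+(v_l^2-v_{l+1}^2)+2v_l\Delta_{l+1}+2(v_l+\epsilon_{l+1})\epsilon_{l+2}.$$
The second term telescopes. The last two terms are martingale differences, and so is $\Delta_{l+1}^2$ minus the corresponding increment of $\langle M^g\rangle$.

Thus, on $\mathcal G$, $\hat\Gamma$ is the sum of three parts, with norms taken in $L^{p/2}$:

- the average of $\Gamma(g,g)(X)$ over $[t+h,t+(m+1)h]$;
- a term centred given $\mathcal F_t$, of norm at most $C\Lambda^7m^{-1/2}$;
- a remainder of norm at most $C\Lambda^6(\sqrt h+1/m)$.

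Likewise, on $\mathcal G$, the statistic $m^{-1}\sum_{l=1}^mS_l^2$ is within $C\Lambda^6\sqrt h$ of the average of $g(X)^2$ over the same interval.

For $f\in\mathcal B_{j+1}$, combine these statistics as in (c), and expand the resulting average of $f(X)$ around $f(X(t))$ using (a). The centred terms and the remainders have norms at most
$$C\Lambda^8m^{-1/2}+C\Lambda^2\sqrt{h_{j+1}}\le C\Lambda^2\sqrt{h_{j+1}}\qquad\text{and}\qquad C\Lambda^7\sqrt h+\Lambda h_{j+1}\le C\Lambda h_{j+1},$$
respectively. This proves (C.2) at level $j+1$. ∎

Apply the lemma on the whole state space, with $\mathcal B_j=\{\varphi_a:a\le k_j\}$ and $\Lambda=(\log N)^3$. Condition (b) holds because $\varphi_a$ is the probability that $a$ given individuals share a type. Conditions (a) and (c) follow from (A.2) and (1).

For large $N$, grid times $t\in[\frac12,1]$ and $2^j\le\log N/(\log\log N)^2$, we obtain estimators that do not involve $(\alpha,\theta)$ and satisfy
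$$\|\hat\varphi_a(t)-\varphi_a(X(t))\|_2\le(\log N)^{30}N^{-2^{-j-2}},\qquad a\le k_j.\tag{C.3}$$
A *moment fit at level $j$* is a point $y$, chosen from a countable dense subset of $\nabla$, that minimizes $\max_{a\le k_j}|\varphi_a(y)-\hat\varphi_a(t)|$ to within $1/N$.

### C.2 Proof of Proposition 3

Since $X(t)\sim\mathrm{PD}_{\alpha,\theta}$, the estimates of Lemma 1 hold in probability along any deterministic sequence of times.

**The case $\alpha=0$.** Take $j=J$ if $L\ge\mathcal E/2$, and $j=J+1$ otherwise. By (C.1) and the minimality of $J$, both $\ell(k_j)$ and $2^{-j-2}\log N$ are at least $\mathcal E/2$. Let $y$ be a moment fit at level $j$ and time $1$. Proposition 2, with $s=k_j$ and $r=i$, gives $|y_i-X_i(1)|\le e^{-(1/2-o(1))\mathcal E}$ w.h.p.

**The case $\alpha>0$.** Let $\varepsilon\le2^{-8}$ be a power of two. It suffices to attain the error $e^{-(1-23\varepsilon)\mathcal E}$. Set
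$$r=\lceil k^{1-\varepsilon}\rceil,\qquad\rho=k^{-(1-2\varepsilon)/\alpha},\qquad\eta=e^{-\varepsilon L/30},\qquad t_0=1-\lceil Ne^{-B/2}\rceil/N.$$

*Step 1: pilot estimates.* Let $y$ be a moment fit at level $J$ and time $t_0$. By (C.3) and Doob's inequality, w.h.p. the first $k$ power sums of $y$, and of every $X(t)$ with $t\in[t_0,1]$, are within $e^{-B/5}\le e^{-L/20}$ of those of $X(t_0)$.

Apply Proposition 2 at $x=X(t_0)$ with $s=\lfloor k/20\rfloor$. The three factors in its bound are at most $e^{-(1-o(1))L/20}$, $e^{(1-\varepsilon+o(1))L/20}$ and $e^{O(r\log r)}=e^{o(L)}$. Hence w.h.p. $X$ stays, throughout $[t_0,1]$, in
$$\mathcal U=\{x:\ |x_l-y_l|\le\eta\text{ for }l\le r,\ \ x_r\le\rho\}.$$
Also, w.h.p. $y_i$ is at distance at least $2/\log k$ from $0$ and from the other $y_l$. We now condition on $\mathcal F_{t_0}$ and assume this separation.

*Step 2: polynomials that nearly vanish at the large frequencies.* Put
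$$q(u)=\prod_{l\le r}(u-y_l),\qquad f_{a,m}=\rho^{-a}\Phi[u^aq^m].$$
Let $j_0=J-\log_2(1/\varepsilon)$, so that $k_{j_0}\sim\varepsilon k$. Up to $j=J+2$, define
$$m_{j_0}=2+120/\varepsilon,\quad m_{j+1}=2m_j+2,\qquad d_{j_0}=k_{j_0}-m_{j_0}r,\quad d_{j+1}=2(d_j-r-2).$$
The $m_j$ are bounded, $d_j\sim k_j$, $d_j\le4k$, and $\eta^{m_j-2}\le\rho^{4k}$. Set
$$\mathcal B_j=\{\varphi_a:a\le k_j\}\quad(j<j_0),\qquad\mathcal B_j=\mathcal B_{j-1}\cup\{f_{a,m_j}:1\le a\le d_j\}\quad(j\ge j_0).$$

We verify Lemma 3 with $J'=J+2$, $t_1=1$ and $\Lambda=e^{2\varepsilon L}$. Its length condition follows from $26\varepsilon L\le B/2$, and (b) is unchanged.

If $j=j_0$ or $a\le2$, the polynomial $\rho^{-a}u^aq^{m_j}$ has degree at most $k_{j_0}$ and mass at most $(2/\rho)^{k_{j_0}}\le e^{\varepsilon L}$. Conditions (a) and (c) then follow by expanding it in power sums.

For (a) with $a\ge3$, let $F=u^aq^{m_j}$. It is a product of $O(k)$ linear factors, each bounded by one on $[0,1]$. So on $\mathcal U$, the values of $F$, $F'$ and $F''$ at $x_l$ are $O(k^2\eta^{m_j-2})$ for $l\le r$, and $O(k^2x_l\rho^{a-3})$ for $l>r$. By (A.1) and (A.2), the quantities in (a) are bounded by a power of $k$.

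For (c) with $j>j_0$, let $m=m_{j-1}$ and $F_a=u^aq^{m+1}$. By (A.1),
$$\Phi[uF_a'F_b']=\Gamma(\Phi[F_a],\Phi[F_b])+\Phi[uF_a']\,\Phi[uF_b'].$$
Direct differentiation gives
$$uF_a'F_b'-uF_{a+1}'F_{b-1}'=(a-b+1)\,u^{a+b-1}q^{2m+2}.$$
Both $\rho^{-a}\Phi[F_a]$ and $\rho^{-a}\Phi[uF_a']$ are combinations of $f_{a,m},\dots,f_{a+r,m}$ with mass $O(k2^r)=e^{o(L)}$. Given $3\le c\le d_j$, choose $a-b\in\{0,1\}$ with $a+b-1=c$. Then $b\ge2$ and $a+1+r\le d_{j-1}$, so the two displays express $f_{c,m_j}$ as (c) requires.

*Step 3: expansion of a frequency across levels.* Now let $m=m_{J+2}$, $d_j'=d_j-mr$ and $q_i=q/(u-y_i)$. Let $R_j$ be the Taylor polynomial of degree $m-1$ of $u^{1-d_j'}q_i^{-m}$ at $y_i$, and put
$$H_j=u^{d_j'}q_i^mR_j.$$
Then $\deg H_j<d_j$, and $H_j(u)-u$ is divisible by $(u-y_i)^m$.

Cauchy's estimates on a disc of radius $1/\log k$ show that $R_j$ has mass $e^{O(k\log\log k)}=e^{o(L)}$. Exact division by $u-y_i$ multiplies the mass of a polynomial by at most its degree. Consequently, on $\mathcal U$,
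$$|\Phi[H_{J+2}](x)-x_i|\le e^{o(L)}\big(\eta^m+\rho^{d'_{J+2}-1}\big)\le e^{-\mathcal E},$$
where the last step uses (C.1). It remains to estimate
$$\Phi[H_{J+2}]=\Phi[H_{j_0}]+\sum_{j=j_0}^{J+1}\Phi[H_{j+1}-H_j].$$

By (C.3), the first term is estimable with error $e^{o(L)-2B/\varepsilon}\le e^{-\mathcal E}$.

The difference $H_{j+1}-H_j$ equals $u^{d_j'}q^m$ times a polynomial of mass $e^{o(L)}$. So $\Phi[H_{j+1}-H_j]$ is a combination of the $f_{a,m_{j+1}}$ with $d_j'\le a\le d_{j+1}$, of mass at most $\rho^{d_j'}e^{o(L)}$. By Lemma 3, its $L^2$ estimation error on $\mathcal G$ is at most
$$\exp\Big\{-(1-2\varepsilon)\ell(k_j)-\frac{\log N}{2^{j+3}}+20\varepsilon L+o(L)\Big\}\le e^{-(1-22\varepsilon-o(1))\mathcal E}.$$
The number of terms is bounded, and Markov's inequality concludes the proof. ∎

### C.3 Proof of Proposition 4

Take $\varepsilon<1/10$. It suffices to prove the bound $e^{-(1+3\varepsilon)\mathcal E}$. Set
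$$w=\lceil Ne^{-2(1+\varepsilon)B}\rceil/N,\qquad\mu=e^{-(1+2\varepsilon)B},\qquad c=k+1,\qquad K=k_{J+2}.$$

Given $X(1-w)=\bar x$, the earlier data act only as external randomization. The law of $X(1-w)$ does not depend on $N$. By dominated convergence, we may therefore start $X$ at a fixed regular $\bar x$, observe $Nw$ partitions, and show that the best probability of locating $X_i(w)$ to within $e^{-(1+3\varepsilon)\mathcal E}$ tends to zero.

We use Lemma 2, dropping the index $J+2$ from $\beta$, $\sigma$, $\kappa$ and $\mathcal Q$. Define time scales and tolerances by
$$\tau_j=N^{-2^{-j-1}},\qquad\delta_{J+1}=\kappa^2\sqrt w,\qquad\delta_j=\kappa_j(\log N)\sqrt{\tau_j}\,\delta_{j+1}\quad(0\le j\le J).$$
We have $\tau_j\cdots\tau_J=\tau_j^2/\tau_J$ and $\tau_J=e^{-4B}$. Moreover, $\sum_{j\le J+2}\log(\kappa_j\log N)=o(B)$. Hence $\delta_j$ increases with $j$ and, uniformly in $j\le J$,
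$$\delta_j=\tau_j\,e^{(1-\varepsilon+o(1))B}.\tag{C.4}$$

*Step 1: discretization.* Let $Y=(Y_a)_{2\le a\le K}$. On an extended probability space there is a Brownian motion $W$ with $dY=\beta\,dt+\sigma\,dW$ until $X$ leaves $\mathcal Q$. Put $Z_l=X(l/N)$, $\xi_l=W_{(l+1)/N}-W_{l/N}$, and
$$R_l=Y(Z_l)-Y(Z_0)-\sum_{s<l}\{\beta(Z_s)/N+\sigma(Z_s)\xi_s\}.$$
Call a sequence $(Z,\xi)$ *good* if the $i$th coordinate of $Z_{Nw}$ is at least $\bar x_i/2$ and, for all $l\le Nw$,
$$|Z_l-\bar x|_{J+2}\le\delta_{J+1},\qquad|R_l|\le N^{-1/2}.$$

The sequence is good w.h.p. The condition on the $i$th coordinate follows from path continuity. By Doob's inequality and Lemma 2(1), the probability that $|X(t)-\bar x|_{J+2}$ reaches $\delta_{J+1}<1/\kappa$ before time $w$ is $O(1/\kappa)$. By Lemma 2(1) and 2(3), the stopped remainder satisfies $\mathbb E\max_l|R_l|^2\le\kappa^{O(1)}w/N=o(1/N)$.

*Step 2: the coupling.* Fix an integer $\iota\ge1$. We construct a second sequence $(Z',\xi')$ started from $\bar x$. With $\mathbf 1_c$ the $c$th unit vector, put
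$$D_l=Y(Z_l')-Y(Z_l)-\frac l{Nw}\,\iota\mu\,\mathbf 1_c.$$
Let $\Theta$ be diagonal, with entry $1/\tau_j$ at indices of level $j\le J$ and zero at all higher indices. Set
$$u_l=\sigma(Z_l')^{-1}\Big(\frac{\iota\mu}w\mathbf 1_c-\Theta D_l\Big),\qquad\xi_l'=\xi_l+u_l/N.$$
Switch $u$ permanently to zero at the first index $l^*$ at which either chain is farther than $\delta_{J+1}$ from $\bar x$ in $|\cdot|_{J+2}$, or $|D_{l,a}|>\delta_j$ for some $a$ of level $j\le J$.

At each step, draw $\xi_l\sim\mathcal N(0,I/N)$ independently of the joint past. Then move the two chains independently. Each uses the true conditional law of $Z_{l+1}$ given $(Z_0,\xi_0,\dots,Z_l,\xi_l)$, evaluated at its own history.

The sequence $(Z,\xi)$ has the true law. Since $\mu/w\sim e^B$, (C.4) gives $|u_l|\le e^{(1+o(1))B}$. By the chain rule and convexity, the relative entropy of the law of $(Z',\xi')$ with respect to the true law is at most
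$$\frac1{2N}\sum_l\mathbb E|u_l|^2\le we^{(2+o(1))B}=e^{-(2\varepsilon-o(1))B}\to0.\tag{C.5}$$
By Pinsker's inequality, $(Z',\xi')$ is also good w.h.p.

*Step 3: the feedback is never switched off.* For $l<l^*$,
$$D_{l+1}=(I-\Theta/N)D_l+\{\sigma(Z_l')-\sigma(Z_l)\}\xi_l+\frac{\beta(Z_l')-\beta(Z_l)}N+(R'_{l+1}-R'_l)-(R_{l+1}-R_l).$$
Let $a$ have level $j\le J$. By triangularity, row $a$ of $\sigma$ is row $a$ of $\sigma^{(j)}$ followed by zeros. Before $l^*$ we have $|Z_l'-Z_l|_j\le2\delta_{j+1}$. So row $a$ of the difference in $\sigma$, and entry $a$ of the difference in $\beta$, have size at most $2\kappa_j\delta_{j+1}$.

Solving the recursion writes $D_{l,a}$, for $l\le l^*$, as a sum of three terms.

- The noise term, with its integrand set to zero from $l^*$ on, has conditionally Gaussian increments. Their total variance is at most $4\kappa_j^2\delta_{j+1}^2\tau_j=4\delta_j^2/\log^2N$. Its modulus therefore exceeds $\delta_j/2$ with probability at most $2e^{-(\log N)^2/32}$.
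- The drift term is at most $2\kappa_j\delta_{j+1}\tau_j=o(\delta_j)$.
- If both sequences are good, summation by parts bounds the remainder term by $4N^{-1/2}=o(\delta_0)$.

A union bound over $l$ and $a$ shows that w.h.p. no switch occurs up to and including $l=Nw$. For $k<a\le K$, the same argument without feedback gives, w.h.p.,
$$|D_{Nw,a}|\le2\kappa\delta_{J+1}(\sqrt w\log N+w)+2N^{-1/2}\le e^{-2B}.\tag{C.6}$$

*Step 4: the data do not distinguish the chains.* Each $P(\pi|\cdot)$ is a polynomial in the coordinates of level zero and is positive at $\bar x$. Condition on two paths for which no switch occurs. The relative entropy between the two laws of the data is then
$$O(Nw\delta_0^2)=e^{-(4\varepsilon-o(1))B}\to0.$$
Generate the data $\Pi$ from $Z$. Together with (C.5), this shows that $(Z',\Pi)$ is within $o(1)$, in total variation, of the true law of signal and data.

*Step 5: the frequencies differ.* Let $a$ have level $1\le j\le J$. By Lemma 1, (C.4) and the definition of $\mathcal E$, uniformly in $a$,
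$$-\log(\bar e_a\delta_j)\ge\Big\{\ell(k_{j-1})+\frac{\log N}{2^{j+2}}\Big\}+\frac{\log N}{2^{j+2}}-B-o(B)\ge\mathcal E+B-o(B).$$
The same final bound holds at level zero, where $\delta_0=N^{-1/2+o(1)}$. With (C.6) and (C.1), we obtain w.h.p.
$$\max_{a\le K}\bar e_a|D_{Nw,a}|\le e^{-(5/4-o(1))\mathcal E}.\tag{C.7}$$

Fix an integer $H$. Construct the copies $\iota=1,\dots,H$ from the same $(Z,\xi)$, and let $x$ and $x'$ be the terminal states of two of them. We evaluate $\Psi_{x'}-\Psi_x$ at $u=x_i\in[\bar x_i/2,1]$.

The prescribed shifts of $e_c$ contribute a term of modulus at least $\mu\bar e_c\ge e^{-(1+2\varepsilon+o(1))\mathcal E}$. By (C.7) and $u^{-K}=e^{o(\mathcal E)}$, all other contributions with $a\le K$ total at most $e^{-(5/4-o(1))\mathcal E}$. The contributions with $a>K$ obey the same bound by (C.1), because $e_a\le(2\bar e_K)^{a/K}$ at both states.

Since $\Psi_x(u)=0$, it follows that
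$$\tfrac12\mu\bar e_c\le|\Psi_{x'}(u)|\le\frac{|x_i-x_i'|}u\,e^{1/u}.$$
Thus w.h.p. the $H$ terminal values of the $i$th frequency are pairwise more than $2e^{-(1+3\varepsilon)\mathcal E}$ apart.

On this event, an estimator computed from $\Pi$ succeeds for at most one copy. By Step 4, its success probability in the true model is at most $1/H+o(1)$. Since $H$ is arbitrary, the proof is complete. ∎

### C.4 Remaining proofs

*Proof of Theorem 1.* The pair $(X^*,\Pi^{0:N})$ has the same law as $(X(1),\Pi^{0:N})$. So Proposition 3 bounds $|X_i^*-\hat X_i|$ as well as $|X_i(1)-\hat X_i|$. Conversely, $X_i^*$ is a randomized estimator, so Proposition 4 applies to it. This proves the claims on the ratio. Part 1 follows from
$$\|x-x'\|_1\le2\sum_{l\le r}|x_l-x_l'|+2\sum_{l>r}x_l,\qquad x,x'\in\nabla.$$

For $\alpha=0$, the relation $k\,\ell(k)\asymp\log N$ gives $\mathcal E\asymp(\log N)^{2/3}$. For $\alpha>0$, it gives $\log k\sim\frac12\log\log N$. Hence $\mathcal E\sim\min_j(a2^j+b2^{-j})$, with $a=(n-1)\log\log N/(2\alpha)$ and $b=\frac18\log N$. Formula (4) follows from
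$$a2^j+b2^{-j}=2\sqrt{ab}\,\cosh\big\{\big(j-\tfrac12\log_2(b/a)\big)\log2\big\}.\qquad∎$$

*Proof of Proposition 5.* Let $F_v(u)=\int_0^u\{1-(1-s)^v\}\,ds$. Let $t_0$ be the first grid time in $[\frac12,1]$, and write $\overline F=\int_{t_0}^1\Phi[F](X(t))\,dt$. By (A.2), as $v\to\infty$,
$$\theta\,\overline{uF_v'}+\alpha\,\overline{F_v'}=\overline{u(1-u)F_v''}-2\big\{\Phi[F_v](X(1))-\Phi[F_v](X(t_0))\big\}+o_P(1).\tag{C.8}$$
Indeed, (A.1) bounds the variance of the omitted martingale term by $4\,\mathbb E\sum_lX_l(1-X_l)^{2v}$, which tends to zero.

We have $\overline{uF_v'}\to1/2$. The function $\Phi[F_v'](x)$ is the expected number of blocks in a sample of size $v$ from $x$. Under $\mathrm{PD}_{\alpha,\theta}$, the number of blocks divided by $v^\alpha$, or by $\log v$ if $\alpha=0$, converges in $L^1$ to a positive limit (Pitman, 2006, Section 3.3). The same then holds for its conditional expectation and, by stationarity, for $\overline{F_v'}$.

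Use (C.8) with $v=d$ and $v=d^2$, where $d=\lfloor\log\log N\rfloor$. The ratio $\overline{F_d'}/\overline{F_{d^2}'}$ tends in probability to $0$ or $1/2$, and its denominator diverges. So the matrix of this linear system in $(\theta,\alpha)$ has an inverse that is bounded in probability.

All terms in the system are built from power sums of degree at most $d^2+1$, with mass $2^{O(d^2)}$. By (C.3), replacing power sums by their estimators and integrals by grid sums changes each term by $o_P(1)$. The solution of the estimated system is therefore consistent. ∎
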